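# Exact Max-Product Inference on Smooth, Noisily Observed Chains in Expected Time $O(n\,\mathrm{polylog}\,k)$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Viterbi path of a hidden Markov model with $n$ time steps and $k$ states is classically computed in $O(nk^2)$ steps. When the transitions are additive, numerical max-convolution approximates it in $O(nk\log k)$ steps. Here we compute the exact path in expected time $O(n\,\mathrm{polylog}\,k)$ under three conditions. The states form a dyadic grid in a cube of fixed dimension. The log-potentials have bounded, Lipschitz Hessians and can be evaluated at unit cost. The data enter the log-likelihood as independent coefficients of bounded density, multiplying features that determine the state, as they do for a linear sensor of full column rank with Gaussian noise. Neither concavity nor additivity is assumed, and the runtime is polynomial in the ratio of curvature to noise. The method rests on a structural theorem for these models: with high probability, all optimal paths across a stretch of polylogarithmic length pass through a set of polylogarithmically many bottlenecks. With too little noise, exact decoding of such smooth models requires $\Omega(nk^2)$ evaluations.

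## 1 Introduction

Finding the most probable sequence of hidden states is a basic task in tracking, signal processing and time series analysis. A continuous hidden variable is commonly discretized into $k$ states, after which the recursion of Viterbi (1967),

$$V_{t+1}[y]=\max_x\; V_t[x]\,\Pr(D_t\mid x)\,\Pr(y\mid x),$$

solves the problem in $O(nk^2)$ steps. If $\Pr(y\mid x)$ depends only on $y-x$, each step is a max-convolution. Pfeuffer and Serang (2015), extending Serang (2015), approximated these max-convolutions with $p$-norms and decoded such models in $O(nk\log k)$ steps. They advocated fine discretizations, which can represent a smooth distribution of any shape. Their error analysis concerns a single convolution, and the quality of the decoded path is assessed empirically. This leaves the question of what a fine discretization must cost if the path is to be right.

Existing methods fall into three groups. The first accelerates each step of the recursion. One-dimensional log-concave kernels need only $O(k)$ operations per step (Aggarwal et al., 1987). General max-convolution is now truly subquadratic (Alman and Vassilevska Williams, 2026), with exponent at most $1.834$ (see Zhou, 2026, Lemma 3.9). All of these methods fill a table with $nk$ entries.

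The second group avoids that table by assuming a strongly log-concave posterior. The optimal path then forgets distant observations, and gradient methods apply (Chigansky and Ritov, 2011; Whiteley et al., 2018). This excludes multimodal posteriors, which are a main reason to discretize.

The third group searches globally. It includes particle discretizations (Godsill et al., 2001) and coarse-to-fine dynamic programming (Raphael, 2001; Chatterjee and Russell, 2011), neither of which improves the worst-case bound. For polynomial objectives it also includes linear programs whose size is polynomial in the inverse accuracy (Bienstock and Muñoz, 2018).

Here we show that observation noise can take the place of concavity. For smooth models of fixed dimension whose noisy features determine the state (assumptions A1–A3 below), a deterministic algorithm returns the exact Viterbi path in expected time linear in $n$ and polylogarithmic in $k$ (**Theorem 1**). The expectation is over the noise alone. To our knowledge, this is the first such bound without a concavity assumption.

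The main difficulty is the linear dependence on $n$. On a grid of spacing $h$, discretization errors add up to order $nh^2$. Pruning against this total gives a runtime bound of order $n^{2d+1}$ in dimension $d$. Pruning a short stretch of the chain avoids the accumulation, but has to allow for every pair of endpoints. We prove that the $k^2$ optimal paths across such a stretch pass through very few bottlenecks (**Theorem 2**). Equivalently, the choice of path is governed by a max-plus matrix product that factors through a small set of states. Maleki et al. (2014) observed and exploited this kind of loss of rank experimentally.

Several ingredients have precedents. The noise model is that of smoothed analysis (Spielman and Teng, 2004), and our count of near ties is in the spirit of Beier and Vöcking (2006). Quadratic growth under generic linear tilts is known qualitatively (Drusvyatskiy et al., 2016), and we quantify it by the classical device of touching with parabolas. Decay of sensitivity at a nondegenerate optimum was studied by Shin et al. (2022), and we use the Chebyshev argument of Demko et al. (1984). Khanin and Zhang (2017) proved hyperbolicity of minimizers for randomly forced Lagrangian systems. Our contribution is a quantitative bound that holds for all endpoints at once, and an exact algorithm built on it.

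## 2 Methods

We first describe the model. We then give a coarse-to-fine method for a stretch with fixed endpoints, and assemble it into a piecewise method for the whole chain.

### 2.1 Smooth Chains With Noisy Observations

For $h\in\{1,\tfrac12,\tfrac14,\dots\}$, let $G_h=\{0,h,2h,\dots,1\}^d$. The state space is $G_{1/m}$, where $m$ is a power of two, so $k=(m+1)^d$. For $n\ge2$, a Viterbi path maximizes

$$S(x)=\sum_{t=1}^{n-1}w_t(x_t,x_{t+1})+\sum_{t=1}^{n}\langle v_t,\theta_t(x_t)\rangle$$

over $x_1,\dots,x_n\in G_{1/m}$. The potentials $w_t:[0,1]^{2d}\to\mathbb R$ and features $\theta_t:[0,1]^d\to\mathbb R^{d'}$ are fixed $C^2$ functions, and the vectors $v_t$ are random. This is the form of the log-posterior when the emissions belong to an exponential family with sufficient statistic $v_t$. We make three assumptions, in which $|\cdot|$ is the Euclidean norm.

**A1 (smoothness).** Each $w_t$ has a $\Lambda$-Lipschitz Hessian of operator norm at most $\Lambda$. The same holds for $\langle v_t,\theta_t(\cdot)\rangle$, for every possible value of $v_t$. The second requirement is vacuous if $\theta_t$ is affine.

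**A2 (identifiability).** $|\theta_t(x)-\theta_t(y)|\ge|x-y|$ for all $x,y$, and the image of $\theta_t$ has diameter at most $K$.

**A3 (noise).** The $nd'$ coordinates of $v_1,\dots,v_n$ are independent, and each has a density bounded by $\rho$.

Let $\kappa=\max(2,\rho\Lambda K)$. The algorithm is given $\Lambda$ and $\kappa$. An evaluation of $w_t$ or $\theta_t$, an arithmetic operation and a comparison each cost one step. Implied constants depend only on $d$ and $d'$, and $\log$ is to base 2.

Dividing $S$ by $\Lambda$, we assume from now on that $\Lambda=1$. Then $\rho\le\rho K\le\kappa$. The terms of $S$ split into even edges, odd edges and noise terms, and each family has a block-diagonal Hessian. Hence *any subsum of $S$ has a $3$-Lipschitz Hessian of norm at most $3$.*

We add dummy states $x_0=x_{n+1}=0$, with $w_0=w_n=0$. The *score* of a path $x_s,\dots,x_{s'}$ is the sum of the $w_t$ for $s\le t<s'$ and of the noise terms for $s<t<s'$. It does not involve $v_s$ or $v_{s'}$.

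An *$h$-path* is a path whose interior states lie in $G_h$. Its *loss* is the amount by which its score falls short of the best $h$-path with the same endpoints. An *$h$-geodesic* is an $h$-path of loss zero. The loss of a subpath is at most the loss of the whole path. An *edge* of a path is a triple $(t,x_t,x_{t+1})$.

### 2.2 Coarse-to-Fine Method With Fixed Endpoints

**Algorithm 1** halves the grid spacing repeatedly and keeps only the edges of nearly optimal paths. It is efficient when the stretch is short.

> **Algorithm 1. Refinement between fixed endpoints.** The parameters are times $s<s'$, endpoints $a,b$, a resolution $h$ and a tolerance $\lambda$.
>
> REFINE$(s,s',a,b,h,\lambda)$
>
> 1. For $g=1,\tfrac12,\dots,h$:
>    - Form a trellis from edges of $g$-paths from $a$ to $b$. If $g=1$, take all of them. Otherwise take those within $\ell_\infty$ distance $g$ of an edge of $E_{2g}$ at the same time.
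>    - By a forward and a backward pass, compute the best score through each edge of this trellis.
>    - Let $E_g$ be the set of edges for which that score is within $\lambda g^2$ of the best score in the trellis.
> 2. Return $E_h$ and a best path in the last trellis.

### 2.3 Piecewise Method

**Algorithm 2** keeps a set of candidate states at widely spaced *separator* times. Each set is refined using only its two neighbors, so the tolerance does not grow with $n$.

> **Algorithm 2. Piecewise Viterbi decoding.** The parameter is a segment length $R$. The return value is a Viterbi path.
>
> 1. Set $N=\max(1,\lfloor(n+1)/R\rfloor)$ and $\lambda=8dR$. Set $s_i=iR$ for $0\le i<N$, and $s_N=n+1$.
> 2. Set $A_0(h)=A_N(h)=\{0\}$ for all $h$, and $A_i(1)=G_1$ for $0<i<N$.
> 3. For $h=\tfrac12,\tfrac14,\dots,\tfrac1m$:
>    - For each $i$, let $A_i^+$ be the set of points of $G_h$ within $\ell_\infty$ distance $3h$ of $A_i(2h)$.
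>    - For $0<i<N$, call REFINE$(s_{i-1},s_{i+1},a,b,h,\lambda)$ for all $a\in A^+_{i-1}$ and $b\in A^+_{i+1}$. Let $A_i(h)$ be the set of states at time $s_i$ on the returned edges.
> 4. For $0\le i<N$, call REFINE$(s_i,s_{i+1},a,b,1/m,\lambda)$ for all $a\in A_i(1/m)$ and $b\in A_{i+1}(1/m)$.
> 5. Run the Viterbi recursion on the sets $A_i(1/m)$, using the scores from step 4 and the noise terms at the separators. Return the concatenation of the selected segments.

Every segment has length less than $2R$. If $N\ge2$, every segment also has length at least $R$.

## 3 Results

Call a quantity *moderate* if it is $\kappa^{O(d^2)}(\log k)^{O(d)}$, up to a factor depending only on $d$ and $d'$. The constants in the exponents are absolute.

**Theorem 1.** *Under A1, Algorithm 2 returns a Viterbi path for every $R$ and every possible value of the noise. Under A1–A3, there is a moderate $R$, determined by $d,d',\kappa,k$, for which its expected runtime is*

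$$O\!\left(n\,\kappa^{O(d^2)}(\log k)^{O(d)}\right).$$

We prove exactness first. We then analyze near ties, short windows and bottlenecks, and combine these into the runtime bound.

### 3.1 Exactness

**Lemma 1.** *Choose $\ell$ states of a path in $[0,1]^d$. Their coordinates can be rounded to adjacent multiples of $h$, with multiples of $h$ left unchanged, so that the score decreases by at most $d\ell h^2$.*

*Proof.* Round at random without bias. The first-order term of Taylor's formula has mean zero, and the remainder is at most $\frac32\cdot d\ell h^2/4$ in expectation. Some outcome is at least as good as the mean. ∎

**Lemma 2.** *If $\lambda\ge2d(s'-s)$, then the set $E_g$ of Algorithm 1 consists exactly of the edges of the $g$-paths from $a$ to $b$ with loss at most $\lambda g^2$. The returned path is an $h$-geodesic.*

*Proof.* It suffices to show that the trellis at level $g$ contains every such path. This is clear for $g=1$.

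For $g<1$, round the interior of such a path to $G_{2g}$ by Lemma 1. No coordinate moves by more than $g$. Since $G_{2g}\subset G_g$, the rounded path has loss at most

$$\lambda g^2+4d(s'-s)g^2\le\lambda(2g)^2$$

among $2g$-paths. By induction its edges lie in $E_{2g}$. The original path is therefore in the trellis. ∎

All calls in Algorithm 2 satisfy the hypothesis of Lemma 2. Let $x^*$ be a Viterbi path. We claim that $x^*_{s_i}$ is within $\ell_\infty$ distance $h$ of $A_i(h)$, for every $i$ and $h$. This is clear if $h=1$ or $i\in\{0,N\}$.

Otherwise, round the states of $x^*$ at times $s_{i-1},\dots,s_{i+1}$ to $G_h$. This gives a full path $y$ with $S(y)\ge S(x^*)-4dRh^2$. By induction, $y_{s_{i\pm1}}\in A^+_{i\pm1}$. Replacing the part of $y$ between these two times by any other $h$-path gives a total score of at most $S(x^*)$. Hence that part has loss at most $4dRh^2\le\lambda h^2$, and Lemma 2 gives $y_{s_i}\in A_i(h)$. This proves the claim.

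At $h=1/m$ the rounding changes nothing, so $x^*_{s_i}\in A_i(1/m)$. Steps 4 and 5 therefore return a Viterbi path.

### 3.2 Near Ties and the Runtime of Refinement

Call a coordinate *inner* if it is neither $0$ nor $1$. For $p\in G_h$, let $\pi_h(p)$ be the product of a factor $h/3$ for each inner coordinate and a factor $1/3$ for each other coordinate. Then $\sum_p\pi_h(p)\le1$. Put

$$\beta=2^{d'}(9\kappa)^d.$$

Fix two endpoints, and choose $r$ times strictly between them. Let the other interior states range either over $G_h$ or over the whole cube. A tuple $p=(p_1,\dots,p_r)\in G_h^r$ is *$\lambda$-competitive* if the best score with these states at the chosen times is within $\lambda h^2$ of the best score for any tuple in $G_h^r$.

**Lemma 3.** *Conditionally on the noise at all other times,*

$$\Pr(p\text{ is }\lambda\text{-competitive})\le\prod_{i=1}^r\beta(1+\lambda)^d\,\pi_h(p_i).$$

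*Proof.* Let $\Phi(p)$ be the best score for $p$, omitting the noise terms at the chosen times. It is fixed by the conditioning. Let $e$ be the unit vector of an inner coordinate of $p_i$, and let $t$ be the corresponding time. Keeping the other states at their optimal values for $p$ shows that

$$\Phi(p+he)+\Phi(p-he)-2\Phi(p)\ge-2h^2.$$

Put $z_e=\langle v_t,\partial_e\theta_t(p_i)\rangle$. By A1, moving to $p\pm he$ changes the noise term by $\pm hz_e$, up to an error of $h^2/2$. If $p$ is competitive, it follows that

$$\Phi(p-he)-\Phi(p)-(\lambda+\tfrac12)h^2\;\le\; hz_e\;\le\;\Phi(p)-\Phi(p+he)+(\lambda+\tfrac12)h^2.$$

So $z_e$ lies in a fixed interval of length at most $3(1+\lambda)h$.

Let $I$ be the set of inner coordinates of $p_i$. By A2, the matrix with columns $\partial_e\theta_t(p_i)$, $e\in I$, has all singular values at least $1$. By the Cauchy–Binet formula, one of its maximal minors has absolute value at least $2^{-d'/2}$. Conditioning on the coordinates of $v_t$ outside this minor shows that $(z_e)_{e\in I}$ has density at most $2^{d'/2}\kappa^{|I|}$.

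The constraints at time $t$ therefore hold with probability at most

$$2^{d'/2}\big(3\kappa(1+\lambda)h\big)^{|I|}\le\beta(1+\lambda)^d\pi_h(p_i).$$

Different times have independent noise, so these bounds multiply. ∎

**Lemma 4.** *Fix the endpoints, and let $\ell=s'-s$, $\lambda\ge2d\ell$ and $h\ge1/m$. Algorithm 1 takes $O(\ell\beta^2(1+\lambda)^{2d}\log^2k)$ steps in expectation, and $O(\ell k^2\log^2k)$ steps in the worst case.*

*Proof.* Lemma 2 and Lemma 3 with $r\le2$ give $\mathbb E|E_g|\le\ell\beta^2(1+\lambda)^{2d}$, and always $|E_g|\le\ell k^2$. Each retained edge generates at most $9^d$ edges at the next level. There are $O(\log k)$ levels, and search trees locate states in $O(\log k)$ steps. ∎

### 3.3 Regular Windows

A *window* is a stretch of $L$ steps, where

$$L=2\left\lceil C\beta^5\log^4k\right\rceil,\qquad\alpha=c\,\beta^{-5/2}L^{-3/2}.$$

The constants $c\le1/4$ and $C\ge2$ depend only on $d$ and $d'$. We fix $c$ in Lemma 5, and then $C$ in Lemma 6.

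For endpoints $\zeta\in[0,1]^{2d}$, let $f_\zeta(y)$ be the score of the window as a function of its interior states. In this subsection these states range over the *continuous* cube. We call $\zeta$ *regular* if $f_\zeta$ has a maximizer $\xi$ with the following properties.

**R1.** $f_\zeta(y)\le f_\zeta(\xi)-\alpha|y-\xi|^2$ for all $y$.

**R2.** $|\partial_ef_\zeta(\xi)|\ge\alpha$ for every coordinate $e$ with $\xi_e\in\{0,1\}$.

Regularity depends only on the noise in the interior of the window.

**Lemma 5.** *If $c$ is small enough, then each fixed $\zeta$ is irregular with probability at most $1/(2\beta)$.*

*Proof.* Write $f=f_\zeta$.

*Growth in one feature.* Let $\nu$ be one of the at most $d'L$ interior noise coordinates, and let $u(y)$ be the feature that it multiplies. Thus $f=f_0+\nu u$. Let $\gamma_u$ be the supremum of the $\gamma\ge0$ such that some maximizer $\xi$ satisfies

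$$f(y)\le f(\xi)-\gamma\,\big(u(y)-u(\xi)\big)^2\quad\text{for all }y.\tag{1}$$

We claim that $\Pr(\gamma_u<\gamma)\le2\kappa\gamma$ for all $\gamma>0$.

Condition on the other noise coordinates. For $\tau\in\mathbb R$, let $y_\tau$ maximize $f_0+\gamma u^2+\tau u$. Comparing the optimality inequalities for two values of $\tau$ shows that $u(y_\tau)$ is nondecreasing. Its total increase is at most $K$.

If $\nu=\tau+2\gamma u(y_\tau)$, completing the square gives (1) with $\xi=y_\tau$. The map $\tau\mapsto\tau+2\gamma u(y_\tau)$ is strictly increasing and unbounded in both directions. Its range omits only the intervals created by its jumps, whose total length is at most $2\gamma K$. The claim follows from $\rho K\le\kappa$.

*Property R1.* Almost surely every $\gamma_u$ is positive. Then all maximizers have the same features, so by A2 the maximizer $\xi$ is unique. Summing (1) over the features and using A2 gives

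$$|y-\xi|^2\le\big(f(\xi)-f(y)\big)\sum_u\gamma_u^{-1}.$$

By the claim,

$$\mathbb E\,\gamma_u^{-2/3}\le\int_0^\infty\min(1,2\kappa z^{-3/2})\,dz=3(2\kappa)^{2/3}.$$

Markov's inequality shows that, except with probability $1/(4\beta)$,

$$\sum_u\gamma_u^{-1}\le\Big(\sum_u\gamma_u^{-2/3}\Big)^{3/2}\le2\kappa\,(12d'L\beta)^{3/2}.$$

Since $\kappa\le\beta$, the right side is at most $1/\alpha$ for small $c$. This gives R1.

*Property R2.* Let $\eta$ be the power of two in $[\alpha,2\alpha)$. Suppose that R2 fails at a coordinate $e$ of the state at time $t$. Move this coordinate inward by $\eta$. Round the other coordinates of that state to multiples of $\eta$, at random and without bias. The expected decrease of $f$ is at most

$$\eta^2+\tfrac32d\eta^2\le3d\eta^2.$$

Hence some $p\in G_\eta$ with $p_e\in\{\eta,1-\eta\}$ is $3d$-competitive at time $t$, with the other states ranging over the cube. These points have total $\pi_\eta$-weight at most $2\eta/3$.

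By Lemma 3 and a union bound over at most $dL$ coordinates, R2 fails with probability at most $2dL\beta(1+3d)^d\alpha$. For small $c$ this is at most $1/(4\beta)$. ∎

The curvature $\alpha$ shrinks as the window grows. The next lemma shows that the influence of the endpoints nevertheless decays. The rate of decay is of order $\sqrt\alpha$, and $L\sqrt\alpha$ grows like $L^{1/4}$.

**Lemma 6.** *Let $\zeta$ and $\zeta'$ be regular, with maximizers $\xi$ and $\xi'$, and suppose that $|\zeta-\zeta'|\le\alpha^2/8$. If $C$ is large enough, then the states of $\xi$ and $\xi'$ at the middle time of the window are at distance at most $1/k$.*

*Proof.* Put $\Delta=\xi'-\xi$. Adding R1 for the two problems gives

$$2\alpha|\Delta|^2\le f_\zeta(\xi)-f_\zeta(\xi')+f_{\zeta'}(\xi')-f_{\zeta'}(\xi)\le3|\zeta-\zeta'|\,|\Delta|.$$

Thus $|\Delta|\le3\alpha/16$, and the points $(\zeta,\xi)$ and $(\zeta',\xi')$ are at distance less than $\alpha/3$. Along the segment between them, the gradient and the Hessian of the score each differ by less than $\alpha$ from their values at $(\zeta,\xi)$.

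If $\xi_e=1$, then optimality and R2 give $\partial_ef_\zeta(\xi)\ge\alpha$. Hence $\partial_ef_{\zeta'}(\xi')>0$, which forces $\xi'_e=1$. The same argument applies to the value $0$, and with the two problems exchanged. So $\xi$ and $\xi'$ have the same set $I$ of inner coordinates and agree outside $I$. Both gradients vanish on $I$.

By R1, the $I\times I$ block of the Hessian at $(\zeta,\xi)$ has all eigenvalues at most $-2\alpha$. Let $Q$ be minus the average of this block along the segment. It is symmetric, its spectrum lies in $[\alpha,3]$, and it couples only equal or adjacent times.

Number the times of the window $0,\dots,L$. Subtracting the two stationarity equations shows that $Q\Delta$ is supported at times $1$ and $L-1$, because only these times interact with the endpoints. It follows that $Q^i\Delta$ vanishes at time $L/2$ for $1\le i<L/2$. Therefore

$$\Delta_{L/2}=\big(P(Q)\Delta\big)_{L/2}$$

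for every polynomial $P$ of degree $L/2-1$ with $P(0)=1$.

Let $\sigma=\sqrt{\alpha/3}$. The Chebyshev polynomial of the interval $[\alpha,3]$, normalized to equal $1$ at $0$, is bounded on that interval by $2\left(\frac{1-\sigma}{1+\sigma}\right)^{L/2-1}$. Since $|\Delta|\le1/2$, we obtain $|\Delta_{L/2}|\le e^{-(L-2)\sigma}$. Finally,

$$(L-2)\sigma\ge\tfrac12\sqrt{c/3}\;\beta^{-5/4}L^{1/4}\ge\ln k$$

if $C$ is large enough. ∎

### 3.4 Bottlenecks

Set

$$J=\lceil\log(\beta k^6)\rceil,\qquad R=JL+2.$$

Both are moderate.

**Theorem 2.** *Assume A1–A3. There is a moderate $M$ with the following property. Fix times $s,s'$ with $s'-s\ge R$, and a dyadic $h\ge1/m$. There is a set $\mathcal B$ of at most $M$ pairs $(t,p)$, with $s<t<s'$ and $p\in G_h$, which is determined by the noise strictly between $s$ and $s'$. With probability at least $1-k^{-4}$, every $h$-geodesic from time $s$ to time $s'$ with endpoints in $G_h$ passes through a member of $\mathcal B$.*

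*Proof.* Let $t_i=s+1+iL$ for $0\le i\le J$. These times lie strictly between $s$ and $s'$, and they delimit $J$ windows. For each window, consider all $h$-geodesics across it whose endpoints are regular and lie in $G_h$. Let $\mathcal B$ consist of their middle states, each paired with its time.

*The set is small.* Let $z$ be one of these geodesics, and let $\xi$ be the continuous maximizer with the same endpoints. By Lemma 1, the score of $z$ is within $dLh^2$ of the score of $\xi$. Then R1 gives $|z-\xi|\le h\sqrt{dL/\alpha}$.

Partition $[0,1]^{2d}$ into $O(\alpha^{-4d})$ cubes of diameter at most $\alpha^2/8$. By Lemma 6 and $1/k\le h$, two of these geodesics with endpoints in the same cube have middle states at distance at most $h(1+2\sqrt{dL/\alpha})$. Each cube thus contributes $O((L/\alpha)^{d/2})$ points of $G_h$. For every value of the noise,

$$|\mathcal B|\le M=O\!\left(J\,\alpha^{-4d}(L/\alpha)^{d/2}\right),$$

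which is moderate.

*Every geodesic meets the set.* Fix endpoints $a,b\in G_h$ at times $s,s'$. Suppose that a geodesic between them avoids $\mathcal B$, and let $p=(p_0,\dots,p_J)$ be its states at times $t_0,\dots,t_J$. Then $p$ is $0$-competitive, and each pair $(p_{i-1},p_i)$ is irregular for its window.

For a fixed $p$, the $J$ irregularity events depend on the disjoint interiors of the windows. They are independent, so by Lemma 5 they all hold with probability at most $(2\beta)^{-J}$. None of them involves the noise at times $t_0,\dots,t_J$. We may therefore apply Lemma 3 conditionally on them. The probability that a geodesic from $a$ to $b$ avoids $\mathcal B$ is at most

$$\sum_p(2\beta)^{-J}\prod_{i=0}^J\beta\,\pi_h(p_i)\le\beta\,2^{-J}\le k^{-6}.$$

A union bound over at most $k^2$ pairs $(a,b)$ completes the proof. ∎

On this event, the matrix $T$ of best scores from time $s$ to time $s'$ factors as

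$$T(a,b)=\max_{\omega\in\mathcal B}\big[U(a,\omega)+U'(\omega,b)\big],$$

where $U$ and $U'$ are the best scores up to and onward from $\omega$. The noise term at $\omega$ is included in $U$. Thus $T$ has max-plus factor rank at most $M$.

Noise is essential here. If $w_t(x,y)=-|x-y|^2/4$ and $v=0$, the constant paths form $k$ disjoint geodesics.

### 3.5 Runtime Analysis of the Piecewise Method

Use the value of $R$ from Section 3.4. If $N=1$, Lemma 4 already proves the runtime bound, so assume $N\ge2$.

The candidate sets depend on the same noise as the calls that use them. To separate these dependencies, we enlarge the sets. For $0<i<N$ and $h<1$, let $\tilde A_i(h)$ be the set of states at time $s_i$ on all $h$-paths from time $s_{i-1}$ to time $s_{i+1}$ that have endpoints in $G_h$ and loss at most $\lambda h^2$. In the remaining cases put $\tilde A_i(h)=A_i(h)$. By Lemma 2, $A_i(h)\subseteq\tilde A_i(h)$.

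Let $\mathcal F$ denote the noise at all times other than the separators. *Given $\mathcal F$, the set $\tilde A_i(h)$ depends only on $v_{s_i}$.* Call a segment *good at resolution $h$* if the event of Theorem 2 holds for it. Goodness and the sets $\mathcal B$ are determined by $\mathcal F$.

**Lemma 7.** *Let $M'=M^2\beta(1+\lambda)^d$. If the segments adjacent to $s_i$ are good at resolution $h$, then for all $p\in G_h$,*

$$\Pr\big(p\in\tilde A_i(h)\mid\mathcal F\big)\le M'\,\pi_h(p).$$

*Proof.* If $h=1$ or $i\in\{0,N\}$, the set contains only corners of the cube. These have weight $3^{-d}$, and $M'\ge3^d$.

Otherwise, take a path witnessing $p\in\tilde A_i(h)$. Replace its parts before and after $s_i$ by geodesics with the same endpoints. The loss does not increase. The new path meets the bottleneck set of each adjacent segment. Its subpath between these two bottlenecks has loss at most $\lambda h^2$, so $p$ is $\lambda$-competitive between them. There are at most $M^2$ pairs of bottlenecks, and Lemma 3 applies to each pair. ∎

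Now fix $i$ and $h$ in step 3. Let $c(a,b)$ be the runtime of REFINE$(s_{i-1},s_{i+1},a,b,h,\lambda)$. For fixed $a,b$, it depends only on $\mathcal F$ and $v_{s_i}$. Let $\mathcal G$ be the event that the at most four segments adjacent to $s_{i-1}$ or $s_{i+1}$ are good at resolution $2h$.

By Theorem 2, $\mathcal G$ fails with probability at most $4k^{-4}$. In that case there are at most $k^2$ calls, each costing $O(Rk^2\log^2k)$. Their contribution to the expectation is $O(R\log^2k)$.

To treat $\mathcal G$, let $\tilde A_j^+$ be the set of points of $G_h$ within $\ell_\infty$ distance $3h$ of $\tilde A_j(2h)$. Put

$$\pi^+(a)=\sum_{p\in G_{2h},\ \|p-a\|_\infty\le3h}\pi_{2h}(p),$$

so that $\sum_a\pi^+(a)\le7^d$. Given $\mathcal F$, the three quantities $\tilde A^+_{i-1}$, $c(a,b)$ and $\tilde A^+_{i+1}$ depend on the noise at three different separators. They are therefore conditionally independent. Lemma 7 gives

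$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{a\in A^+_{i-1},\,b\in A^+_{i+1}}c(a,b)\Big]\le M'^2\sum_{a,b}\pi^+(a)\pi^+(b)\,\mathbb E\,c(a,b)\le49^dM'^2\max_{a,b}\mathbb E\,c(a,b).$$

By Lemma 4, the right side is moderate.

The same argument covers step 4. There the cost for fixed endpoints is determined by $\mathcal F$, and $\tilde A_i(1/m)$ and $\tilde A_{i+1}(1/m)$ are independent given $\mathcal F$.

Forming the candidate sets and performing step 5 cost at most $O(\log k)$ times as much as the calls. There are at most $n$ segments and $O(\log k)$ levels. This completes the proof of Theorem 1. ∎

### 3.6 A Lower Bound for Weak Noise

The polynomial dependence on $\kappa$ cannot be removed.

**Proposition 3.** *Let $\Lambda=1$, let each $\theta_t$ be the identity, and let the noise coordinates be uniform on $[0,1/\rho]$, with $\rho$ sufficiently large in terms of $d$. Suppose that an algorithm accesses the $w_t$ by point evaluations and is exact for all models satisfying A1. On the model with all $w_t=0$, it makes*

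$$\Omega\big(n\min\{k^2,\rho^{2d/3}\}\big)$$

*evaluations.*

*Proof.* Fix a smooth $\psi\ge0$ on $\mathbb R^{2d}$, supported in the open ball of radius $1/2$, with $\psi(0)>0$. Scale it so that its Hessian is bounded by $1$ and is $1$-Lipschitz. Let $h\ge1/m$ be the smallest dyadic resolution with $h^3\psi(0)>2d/\rho$.

When all $w_t$ vanish, the path with every coordinate equal to $1$ is almost surely the unique optimum. Choose a time $t$ and a point $p\in G_h^2$ other than the all-ones point. Replace $w_t$ by $h^3\psi((\cdot-p)/h)$. This preserves A1 and the score of the old optimum. That path is no longer optimal, since a detour through $p$ gains $h^3\psi(0)$ and loses at most $2d/\rho$.

For each $t$, these bumps have disjoint supports, and the algorithm must evaluate $w_t$ in each support. This takes at least $(n-1)h^{-2d}$ evaluations. ∎

### 3.7 Application to Hidden Markov Models With Gaussian Sensors

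Let $X_1,\dots,X_n$ be any random sequence in $[0,1]^d$. Suppose that we observe

$$Y_t=H(X_t)+Z_t,$$

where the $Z_t$ are independent standard Gaussian vectors in $\mathbb R^{d'}$, independent of $X$. Any nonsingular noise covariance reduces to this case by whitening. The decoder uses an initial density $q_0$ and a transition density $q$, which need not describe the true law of $X$.

**Corollary 4.** *Fix $q_0,q,H$ such that $\log q_0$, $\log q$ and $H$ are $C^3$ on their closed cubes and can be evaluated at unit cost. Suppose that $|H(x)-H(y)|\ge\mu|x-y|$ for some $\mu>0$. A grid path of maximum posterior density can be computed exactly in expected time*

- *$O(n\log^{O(d)}k)$ if $H$ is affine, and*
- *$O(n\log^{O(d^2)}(nk))$ in general.*

*The implied constants depend on $q_0,q,H$.*

*Proof.* Up to a term independent of $x$, the log-likelihood is $\langle Y_t,H(x)\rangle-|H(x)|^2/2$. Take $\theta_t=H/\mu$ and $v_t=\mu Y_t$, and absorb the remaining terms into the $w_t$. Conditionally on $X$, A2 and A3 hold with constant parameters. If $H$ is affine, so does A1, and Theorem 1 applies.

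In general, test whether every coordinate of every $Y_t$ has absolute value at most

$$\sup_x\|H(x)\|_\infty+\sqrt{2\ln(2d'nk^2)}.$$

The test fails with probability at most $k^{-2}$, and in that case we run the $O(nk^2)$ recursion. Conditioning on success preserves independence and at most doubles each density. Assumption A1 then holds with $\Lambda=O(\sqrt{\log(nk)})$, and Theorem 1 applies again. ∎

In particular, the corollary covers the additive transitions $q(x,y)=\delta(y-x)$ considered by Pfeuffer and Serang (2015), for any positive $C^3$ kernel $\delta$. Examples include Gaussian mixtures and Student densities, as well as the same kernels combined with a smooth nonlinear drift.

## 4 Discussion

Under A1–A3, the exact result of $n-1$ chained max-product steps can be decoded without computing any of those steps in full. The algorithm works entirely with log-probabilities, so it has no counterpart of the underflow that limits the choice of $p$ in numerical max-convolution.

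The result is asymptotic. The exponents in our bound are large, and we make no claim that the prescribed $R$ is practical. Since the algorithm is exact for every $R$, this parameter can safely be tuned.

### 4.1 Continuous State Spaces

By Lemma 1, the best grid path has a score within $\Lambda dn/m^2$ of the maximum over all real paths in the cube. Theorem 1 therefore finds the *global* maximum of the continuous, possibly multimodal log-posterior to additive error $\varepsilon$ per time step. For fixed $d,d',\kappa,\Lambda$ and $\varepsilon\le1/2$, the expected time is $O(n\,\mathrm{polylog}(1/\varepsilon))$.

### 4.2 Limits of the Assumptions

We do not obtain a faster algorithm for a single max-convolution of arbitrary vectors. Empirical tables, such as those in the unemployment example of Pfeuffer and Serang, would first have to be replaced by a smooth model. Assumption A2 excludes sensors that see only part of the state. The Lipschitz condition on the Hessian is used only in Lemma 6, and we do not know whether it is needed for polynomial dependence on $\kappa$.

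### 4.3 Trees

Theorem 2 needs a long stretch with only two boundary states. A balanced tree, such as a probabilistic convolution tree, has no long stretches of this kind. Whether noise permits a comparable linear-time bound on trees remains open.
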